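# Optimal Margin Bounds for Imbalanced Cost-Sensitive Learning and Deferral

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing an input to one of $p$ experts is a cost-sensitive classification problem. When the experts are imbalanced, it is natural to give each its own margin. Cortes, Mao, Mohri and Zhong (2026) proved a margin bound for this setting whose complexity term, for linear and kernel-based hypotheses, grows linearly in $p$. We replace $p$ by $\sqrt{\log p}$. The empirical loss and the class-sensitive average of the margins are unchanged, and no logarithm of the sample size appears. A matching lower bound shows that the new term is optimal up to an absolute constant. The main tool is a contraction inequality for maxima that fails for general $\ell_\infty$-Lipschitz losses. We also bound the deferral loss directly, and we correct the consistency guarantee that accompanies the earlier margin bound.

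## 1. Introduction

In two-stage learning to defer, a router chooses among $p$ fixed experts and pays a cost that depends on its choice (Mao et al., 2023). The pool can be large, and a few of its members are often the best choice on most inputs. A useful learning guarantee should grow slowly with $p$ and should reflect this imbalance.

Cortes et al. (2026), building on Cortes et al. (2025), treat the experts as classes and assign a margin $\rho_j$ to class $j$. Suppose that $m_j$ of the $m$ training points belong to class $j$ and that their features have norm at most $X_j$. The resulting bound depends on the first of the two quantities

$$
\bar r_S=\Big(\frac1m\sum_{j=1}^p\frac{m_jX_j^2}{\rho_j^2}\Big)^{1/2},
\qquad
r_{\max}=\max_j\frac{X_j}{\rho_j}.
$$

Since $\bar r_S$ is an average, a rare class can be given a small margin at little expense. However, the bound multiplies $\bar r_S$ by $p$.

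Covering arguments give a logarithmic dependence on $p$ (Lei et al., 2019; Mustafa et al., 2021). These results use a common margin, which replaces $\bar r_S$ by $r_{\max}$, and they lose powers of $\log m$. Even for maxima of hyperplanes, the estimate of Zhivotovskiy (2022) retains a logarithm of the sample size (see Appendix A). What is the correct order of the complexity term?

**Our contributions.** We answer this question for hypotheses of Hilbert norm at most $\Lambda$. The table lists the factor multiplying $\Lambda/\sqrt m$, up to absolute constants.

| Analysis | Factor |
|---|---|
| Cortes et al. (2026, Corollary 4.2) | $p\,\bar r_S$ |
| $\ell_2$ contraction (Maurer, 2016; Proposition 4.1 below) | $\sqrt p\,\bar r_S$ |
| $\ell_\infty$ covering (Mustafa et al., 2021) | $\log m\,\sqrt{\log(pm(1+\Lambda r_{\max}))}\;r_{\max}$ |
| **Theorems 4.2 and 4.3 (upper and lower bounds)** | $\sqrt{\log p}\;\bar r_S$ |

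Section 3 presents the contraction inequality behind the upper bound. Section 4 derives the margin bound and shows that it is optimal for every profile of class probabilities and margins, under explicit conditions on $\Lambda$ and $m$. Section 5 turns to deferral. It gives a margin bound on the original input-label sample, a counterexample to Theorem 5.1 of Cortes et al. (2026), and a modified surrogate for which consistency holds.

## 2. Preliminaries

Let $p\ge2$ and $[p]=\{1,\dots,p\}$. A hypothesis $f\colon\mathcal X\times[p]\to\mathbb R$ predicts $\mathsf f(x)=\operatorname{argmax}_kf(x,k)$, with ties broken by a fixed rule. Costs satisfy $c(x,k,k')\in[0,1]$ and $c(x,k,k)=0$. The target loss is $\mathsf L(f,x,k)=c(x,k,\mathsf f(x))$, and $\mathcal E_{\mathsf L}(f)$ denotes its expectation.

Let $\Phi_\rho(u)=\min(1,\max(0,1-u/\rho))$. For positive margins $\boldsymbol\rho=(\rho_1,\dots,\rho_p)$, the margin loss of Cortes et al. (2026) is

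$$
\mathsf L_{\boldsymbol\rho}(f,x,k)=\max_{k'\in[p]}\,c(x,k,k')\,\Phi_{\rho_k}\big(f(x,k)-f(x,k')\big).
$$

Taking $k'=\mathsf f(x)$ shows that $\mathsf L\le\mathsf L_{\boldsymbol\rho}$. We write $\widehat{\mathcal E}_{S,\boldsymbol\rho}(f)$ for the average of $\mathsf L_{\boldsymbol\rho}$ on an i.i.d. sample $S=((x_i,k_i))_{i\le m}$. The class-sensitive Rademacher complexity is

$$
\widehat{\mathfrak R}_{S,\boldsymbol\rho}(\mathcal F)=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_{i,k}\epsilon_{ik}\frac{f(x_i,k)}{\rho_{k_i}},
$$

where $\epsilon$ always denotes independent uniform signs.

For a feature map $\Psi$ with values in a real Hilbert space, let

$$
\mathcal F_\Lambda=\{(x,k)\mapsto\langle w,\Psi(x,k)\rangle:\|w\|\le\Lambda\}.
$$

The radius $X_j>0$ is an upper bound on $\max_k\|\Psi(x,k)\|$ over the points $x$ of class $j$.

We use the standard Rademacher bound (Mohri et al., 2018, Theorem 3.3). For a class $\mathcal H$ of $[0,1]$-valued functions and an i.i.d. sample $z_1,\dots,z_m$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy

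$$
\mathbb Eh\le\frac1m\sum_ih(z_i)+\frac2m\,\mathbb E_\epsilon\sup_{h'\in\mathcal H}\sum_i\epsilon_ih'(z_i)+3\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{1}
$$

Suprema are assumed measurable. Logarithms are natural unless indicated, and $\lesssim$ hides only absolute constants.

## 3. Contraction Inequality for Maxima

On $\mathcal F_\Lambda$, the margin loss is a maximum of $p$ Lipschitz functions, each depending on one linear form. In this section, we bound the Rademacher complexity of any class of this kind.

**Theorem 3.1 (Contraction inequality for maxima).** *There is an absolute constant $K$ with the following property. For $i\in[m]$ and $k\in[p]$, let $\varphi_{ik}\colon\mathbb R\to\mathbb R$ be $1$-Lipschitz, and let $v_{ik}$ be vectors in a real Hilbert space with $\|v_{ik}\|\le b_i$. Then*

$$
\mathbb E\sup_{\|w\|\le\Lambda}\sum_{i=1}^m\epsilon_i\max_{k\in[p]}\varphi_{ik}(\langle w,v_{ik}\rangle)
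\le K\Lambda\sqrt{\log p}\,\Big(\sum_{i=1}^mb_i^2\Big)^{1/2}.
$$

The proof is in Appendix B. It treats the maximizing $w$ as a random vector and reveals it at successively finer scales. A covering argument pays $\sqrt{\log p}$ at each scale. We pay only for the information that the scale reveals about the maximizing index $k$, and this information sums to at most $\log p$.

Covering proofs use only that the loss is $\ell_\infty$-Lipschitz in the scores. The next result shows that this property is too weak to give Theorem 3.1.

**Proposition 3.2.** *For $p\ge2$ and $m=16^p$, there are unit vectors $v_{ik}$ and a function $h\colon\mathbb R^p\to\mathbb R$, $1$-Lipschitz for $\|\cdot\|_\infty$, such that*

$$
\mathbb E\sup_{\|w\|\le1}\sum_{i=1}^m\epsilon_i\,h\big(\langle w,v_{i1}\rangle,\dots,\langle w,v_{ip}\rangle\big)\ge\tfrac12\sqrt{pm}.
$$

The construction is in Appendix D.

## 4. Imbalanced Cost-Sensitive Classification

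### 4.1 Margin Bounds

**A. General hypothesis sets.** Theorem 4.1 of Cortes et al. (2026) has complexity term $4\sqrt{2p}\,\widehat{\mathfrak R}_{S,\boldsymbol\rho}(\mathcal F)$. A direct application of the inequality of Maurer (2016) removes the factor $\sqrt{2p}$.

**Proposition 4.1.** *Fix any $\mathcal F$, $\boldsymbol\rho$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$
\mathcal E_{\mathsf L}(f)\le\widehat{\mathcal E}_{S,\boldsymbol\rho}(f)+4\,\widehat{\mathfrak R}_{S,\boldsymbol\rho}(\mathcal F)+3\sqrt{\frac{\log(2/\delta)}{2m}}.
$$

**B. Linear and kernel-based hypotheses.** The complexity $\widehat{\mathfrak R}_{S,\boldsymbol\rho}(\mathcal F_\Lambda)$ can itself grow like $\sqrt p$. Theorem 3.1 bypasses it and gives our main result.

**Theorem 4.2 (Optimal imbalanced margin bound).** *Fix $\boldsymbol\rho$, $\Lambda$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $f\in\mathcal F_\Lambda$ satisfy*

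$$
\mathcal E_{\mathsf L}(f)\le\widehat{\mathcal E}_{S,\boldsymbol\rho}(f)
+4\min\big\{\sqrt p,\;K\sqrt{\log p}\big\}\,\frac{\Lambda}{m}\sqrt{\sum_{j=1}^p\frac{m_jX_j^2}{\rho_j^2}}
+3\sqrt{\frac{\log(2/\delta)}{2m}}.
$$

Both results are proved in Appendix C. For $\mathcal F_\Lambda$, Corollary 4.2 of Cortes et al. (2026) is the same inequality with coefficient $4\sqrt2\,p$. The new coefficient is strictly smaller for every $p$. The dependence on the margins is unchanged, so their choice $\rho_j\propto(m_jX_j^2)^{1/3}$ still minimizes the complexity term when $\sum_j\rho_j$ is fixed.

### 4.2 Lower Bound

Theorem 4.2 is tight even for zero-one costs.

**Theorem 4.3 (Matching lower bound).** *Fix $p\ge2$, class probabilities $\pi_j$, radii $X_j$ and margins $\rho_j$. Let $\bar r^2=\sum_j\pi_jX_j^2/\rho_j^2$, and suppose that*

$$
\Lambda\bar r\ge21,\qquad m\ge\lceil\log_2p\rceil\,\frac{\Lambda^2r_{\max}^4}{\bar r^2}.
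$$

*Then there are a distribution and a feature map with these class probabilities and radii such that, for $c(x,k,k')=1_{k\ne k'}$,*

$$
\mathbb E_S\sup_{f\in\mathcal F_\Lambda}\big[\mathcal E_{\mathsf L}(f)-\widehat{\mathcal E}_{S,\boldsymbol\rho}(f)\big]\gtrsim\Lambda\bar r\sqrt{\frac{\log p}{m}}.
$$

The proof is in Appendix D. Since $\mathbb E\bar r_S^2=\bar r^2$, the two theorems match. By McDiarmid's inequality, the lower bound also holds with probability at least $1-\delta$ after subtracting $\sqrt{\log(1/\delta)/(2m)}$. When all the ratios $X_j/\rho_j$ are equal, the condition on $m$ only requires the complexity term to be at most a constant.

## 5. Application to Deferral

We now take examples $(x,y)$ and expert costs $c_k(x,y)\in[0,1]$. The deferral loss is $\mathsf L_{\rm def}(f,x,y)=c_{\mathsf f(x)}(x,y)$.

### 5.1 Margin Bound for the Deferral Loss

Fix a positive margin function $\rho(x,y)$, for example the margin assigned to the cheapest expert at $(x,y)$. Following the structured ramp loss of Do et al. (2008), define

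$$
\mathsf L_{{\rm def},\rho}(f,x,y)=\max_k\Big\{c_k(x,y)+\frac{f(x,k)}{\rho(x,y)}\Big\}-\max_k\frac{f(x,k)}{\rho(x,y)}.
$$

**Corollary 5.1.** *With probability at least $1-\delta$, all $f\in\mathcal F_\Lambda$ satisfy*

$$
\mathcal E_{\mathsf L_{\rm def}}(f)\le\frac1m\sum_i\mathsf L_{{\rm def},\rho}(f,x_i,y_i)
+\frac{4K\Lambda\sqrt{\log p}}m\sqrt{\sum_i\frac{\max_k\|\Psi(x_i,k)\|^2}{\rho(x_i,y_i)^2}}
+3\sqrt{\frac{\log(2/\delta)}{2m}}.
$$

The proof is in Appendix C. This bound avoids the reduction to input-expert pairs, whose normalizing factor can grow with $p$.

### 5.2 Consistency Bounds

For a loss $\ell$, let

$$
\mathcal R_\ell(f)=\mathcal E_\ell(f)-\mathbb E_x\inf_{f'\in\mathcal F}\mathbb E[\ell(f',x,y)\mid x].
$$

This is the estimation error plus the minimizability gap. With rewards $\bar c_k=1-c_k$, the surrogate of Cortes et al. (2026) is $\widetilde{\mathsf L}=\sum_k\bar c_k(x,y)\,\tilde\ell_{\boldsymbol\rho}(f,x,k)$, where

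$$
\tilde\ell_{\boldsymbol\rho}(f,x,k)=\log\sum_{k'}\exp\Big(\frac{f(x,k')-f(x,k)}{\rho_k}\Big).
$$

Their Theorem 5.1 and its corollaries assert that $\mathcal R_{\mathsf L_{\rm def}}\le(2\mathcal R_{\widetilde{\mathsf L}})^{1/2}$ for complete hypothesis sets and all $\boldsymbol\rho$. This can fail when the margins are unequal.

Take a single input, unrestricted scores, costs $(1/3,2/3)$ and margins $(4,1)$. With $t=f(x,1)-f(x,2)$, the surrogate risk is

$$
\tfrac23\log(1+e^{-t/4})+\tfrac13\log(1+e^t).
$$

This function is strictly convex and coercive, and its derivative at zero is $1/12$. Its minimizer is therefore negative and selects expert 2. At that point $\mathcal R_{\widetilde{\mathsf L}}=0$, while $\mathcal R_{\mathsf L_{\rm def}}=1/3$.

Multiplying each term by its margin restores consistency.

**Theorem 5.2 (Consistency of the rescaled surrogate).** *Suppose that $\{f(x,\cdot):f\in\mathcal F\}=\mathbb R^p$ for every $x$. Let $\overline{\mathsf L}=\sum_k\rho_k\,\bar c_k(x,y)\,\tilde\ell_{\boldsymbol\rho}(f,x,k)$. Then, for all $f\in\mathcal F$,*

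$$
\mathcal R_{\mathsf L_{\rm def}}(f)\le\Big(2\,\mathbb E\Big[\sum_k\frac{\bar c_k(x,y)}{\rho_k}\Big]\,\mathcal R_{\overline{\mathsf L}}(f)\Big)^{1/2}.
$$

The proof is in Appendix E.

## 6. Conclusion

For linear and kernel-based hypotheses, the complexity term of the imbalanced cost-sensitive margin bound has order $\Lambda\bar r\sqrt{\log p/m}$. This optimality concerns bounds that hold uniformly over $\mathcal F_\Lambda$ and over feature maps, and we have not optimized the constant $K$. For other hypothesis sets, including neural networks, we obtain only the saving of $\sqrt{2p}$ in Proposition 4.1.

## References

- Appert, G. and Catoni, O. New bounds for $k$-means and information $k$-means. arXiv:2101.05728, 2021.
- Asadi, A., Abbe, E. and Verdú, S. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
- Attias, I. and Kontorovich, A. Fat-shattering dimension of $k$-fold aggregations. JMLR, 2024. arXiv:2110.04763.
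- Berger, T. *Rate Distortion Theory*. Prentice-Hall, 1971.
- Cortes, C., Mao, A., Mohri, M. and Zhong, Y. Balancing the scales: a theoretical and algorithmic framework for learning from imbalanced data. ICML, 2025.
- Cortes, C., Mao, A., Mohri, M. and Zhong, Y. Optimized deferral for imbalanced settings. ICML, 2026. arXiv:2604.27723.
- Do, C., Le, Q., Teo, C. H., Chapelle, O. and Smola, A. Tighter bounds for structured estimation. NeurIPS, 2008.
- El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. arXiv:2109.00709, 2021.
- Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.
- Foster, D. and Rakhlin, A. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
- Larsen, K. G. and Schalburg, N. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
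- Lei, Y., Dogan, Ü., Zhou, D.-X. and Kloft, M. Data-dependent generalization bounds for multi-class classification. IEEE Trans. Inf. Theory, 2019.
- Lindsay, B. The geometry of mixture likelihoods: a general theory. Ann. Statist., 1983.
- Liu, J. Simple and sharp generalization bounds via lifting. Preprint, 2025.
- Mao, A., Mohri, C., Mohri, M. and Zhong, Y. Two-stage learning to defer with multiple experts. NeurIPS, 2023.
- Maurer, A. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- Mohri, M., Rostamizadeh, A. and Talwalkar, A. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
- Mustafa, W., Lei, Y., Ledent, A. and Kloft, M. Fine-grained generalization analysis of structured output prediction. IJCAI, 2021.
- *Optimal rates for learning $k$-means*. Preprint, arXiv:2612.45100.
- Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
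- van Handel, R. Chaining, interpolation, and convexity. J. Eur. Math. Soc., 2018.
- Zhivotovskiy, N. 2022. Stated as Theorem 6 in Attias and Kontorovich (2024).

## Appendix A. Related Work

**Multi-class margin bounds.** Euclidean vector contraction (Maurer, 2016) gives a square-root dependence on the number of classes. Lei et al. (2019), Foster and Rakhlin (2019) and Mustafa et al. (2021) exploit $\ell_\infty$-Lipschitz continuity, at the price of logarithms in $m$. Mustafa et al. also give bounds independent of $p$, which concern particular stable algorithms with convex losses. For binary halfspaces, Larsen and Schalburg (2025) obtain the sharp dependence on the empirical margin error, a refinement we do not pursue.

**Maxima of hyperplanes.** Following the PAC-Bayesian chaining of Appert and Catoni (2021), Zhivotovskiy (2022) bounded the Rademacher complexity of maxima of $p$ unit linear functionals by $O(\log(m/p)\sqrt{p\log p/m})$. Theorem 3.1, with $\Lambda=\sqrt p$ and $v_{ik}=e_k\otimes x_i$, gives $O(\sqrt{p\log p/m})$.

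The closely related $k$-means problem is the subject of the recent preprint arXiv:2612.45100, which reports a Rademacher lower bound of this order due to Chen (2026). We have not compared our argument with that preprint and claim no priority for this special case. Our application needs arbitrary vectors $v_{ik}$, nonconvex functions $\varphi_{ik}$ and unequal $b_i$.

**Information-theoretic chaining.** The proof of Theorem 3.1 draws on several earlier ideas:

- Chaining with mutual information appears in Asadi et al. (2018), and with rate-distortion functions in Liu (2025).
- Charging errors to the entropy of an optimal index comes from Russo and Van Roy (2016).
- Lemma B.1 is a consequence of the classical optimality conditions for rate-distortion and mixture likelihoods (Berger, 1971; Lindsay, 1983). It is in the spirit of the decompositions of Eldan (2020) and El Alaoui and Montanari (2021).
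- Summing squares across scales by means of the Hilbert norm underlies Talagrand's ellipsoid theorem (see van Handel, 2018).

## Appendix B. Contraction Inequality: Proof of Theorem 3.1

All vectors in this appendix are finite-dimensional, and each random variable takes finitely many values. We write $I$ for mutual information and $\|\cdot\|_F$ for the Frobenius norm.

A random vector $U$ is *$Q$-sub-Gaussian* if $\mathbb Ee^{\langle u,U\rangle}\le e^{\langle u,Qu\rangle/2}$ for all $u$. We use the standard consequences $\mathbb EU=0$, $\mathbb EUU^\top\preceq Q$, and

$$
\big(\mathbb E\langle u,U\rangle^6\big)^{1/3}\lesssim\langle u,Qu\rangle,
\qquad
\mathbb Ee^{\lambda\langle u,U\rangle^2}\le(1-2\lambda\langle u,Qu\rangle)^{-1/2},\tag{2}
$$

the latter for $\lambda\ge0$ with $2\lambda\langle u,Qu\rangle<1$. We also use the Donsker–Varadhan inequality $\mathbb E_\mu h\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^h$.

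The functions

$$
g(x)=\max\{1,x^{1/2}\},\qquad\psi(x)=\min\{x^{9/8},x^{1/2}\}
$$

are applied to positive semidefinite matrices through their eigenvalues. Note that $1\le g\le1+\psi$.

### B.1 Sub-Gaussian Decomposition

**Lemma B.1.** *Let $W$ be a random vector, let $A\succ0$, and write $\|u\|_A^2=\langle u,Au\rangle$. There is a random vector $Y$, jointly distributed with $W$, such that $W-Y$ is $A^{-1}$-sub-Gaussian given $Y$, and*

$$
I(W;Y)\le\tfrac12\,\mathbb E\|Y-\mathbb EW\|_A^2.
$$

*In particular, $Y=\mathbb E[W\mid Y]$.*

*Proof.* Let $\nu$ be the law of $W$, let $T$ be its support, and put $G(w,y)=e^{-\|w-y\|_A^2/2}$. The vectors $(G(w,y))_{w\in T}$, for $y\in\operatorname{conv}T$, form a compact subset of $(0,\infty)^T$. Let $z$ maximize $\sum_w\nu(w)\log z(w)$ over their convex hull. Write $z=\sum_yq(y)G(\cdot,y)$, where $q$ is a finitely supported probability distribution.

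First-order optimality gives

$$
H(y):=\sum_w\nu(w)\frac{G(w,y)}{z(w)}\le1
$$

for $y\in\operatorname{conv}T$. The inequality extends to all $y$, because projecting $y$ onto $\operatorname{conv}T$ in the $A$-norm does not decrease any $G(w,y)$. Since $\sum_yq(y)H(y)=1$, we have $H=1$ on the support of $q$.

Set $\mathbb P(Y=y\mid W=w)=q(y)G(w,y)/z(w)$. Then $Y$ has law $q$, and $\mathbb P(W=w\mid Y=y)=\nu(w)G(w,y)/z(w)$. Consequently,

$$
\mathbb E\big[e^{\langle u,W-y\rangle-\langle u,A^{-1}u\rangle/2}\mid Y=y\big]=H(y+A^{-1}u)\le1.
$$

This proves sub-Gaussianity, and hence $Y=\mathbb E[W\mid Y]$. Finally, comparing $z$ with $G(\cdot,\mathbb EW)$ gives

$$
I(W;Y)=\mathbb E\log\frac{G(W,Y)}{z(W)}
\le\tfrac12\mathbb E\|W-\mathbb EW\|_A^2-\tfrac12\mathbb E\|W-Y\|_A^2
=\tfrac12\mathbb E\|Y-\mathbb EW\|_A^2.\qquad\blacksquare
$$

### B.2 Decoupling

**Lemma B.2.** *Let $\xi_1,\dots,\xi_m,U$ be jointly distributed random vectors with $\|\xi_i\|\le b_i$, where $b_i>0$. Fix $\sigma>0$ and let $M=\sigma^{-2}\sum_i\mathbb E\xi_i\xi_i^\top$. If $U$ is $g(M)^{-1}$-sub-Gaussian and $\Gamma=\mathbb EUU^\top$, then*

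$$
\sum_i\mathbb E\langle U,\xi_i\rangle^2\lesssim\sum_ib_i^2\,I(\xi_i;U)+\sigma^2\|\Gamma\|_F^2+\sigma^2\operatorname{tr}\psi(M).
$$

*Proof.* Let $\tilde U$ be a copy of $U$ independent of $(\xi_i)_i$, and put $R_i=\exp(\langle\tilde U,\xi_i\rangle^2/(8b_i^2))$. The Donsker–Varadhan inequality, together with $\log x\le x-1$ and $e^x-1\le xe^x$, gives

$$
\mathbb E\langle U,\xi_i\rangle^2\le8b_i^2\big(I(\xi_i;U)+\log\mathbb ER_i\big)
\le8b_i^2\,I(\xi_i;U)+\mathbb E\big[\langle\tilde U,\xi_i\rangle^2R_i\big].
$$

Define a seminorm on matrices by $N(P)^2=\sum_i\mathbb E[\langle\tilde U,P\xi_i\rangle^2R_i]$. It remains to bound $N(\mathrm{Id})^2$.

Since $g\ge1$, (2) gives $\mathbb E[R_i^3\mid\xi_i]\le2$. Apply Hölder's inequality with exponents $3$ and $3/2$, conditionally on $\xi_i$, and then (2). For every spectral projection $P$ of $M$, this yields

$$
\sum_i\mathbb E\big[\langle\tilde U,P\xi_i\rangle^2R_i^2\big]\lesssim\sigma^2\operatorname{tr}\big(Pg(M)^{-1}M\big).\tag{3}
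$$

Let $P_*$ be the spectral projection for $\{0\}\cup(1,\infty)$. Since $R_i\ge1$, (3) gives $N(P_*)^2\lesssim\sigma^2\operatorname{tr}\psi(M)$.

For $n\ge0$, let $P_n$ be the spectral projection for $(16^{-n-1},16^{-n}]$, and let $T_n=\operatorname{tr}(P_nM)$. Then $\|P_nM\|_F\le4^{-n}\sqrt{T_n}$. Using $R_i\le2^n+2^{-n}R_i^2$ and (3), we get

$$
N(P_n)^2\lesssim\sigma^2\big(2^n\operatorname{tr}(\Gamma P_nM)+2^{-n}T_n\big)
\lesssim\sigma^2\,2^{-n}\big(\|\Gamma\|_F^2+T_n\big).
$$

By the Cauchy–Schwarz inequality,

$$
\Big(\sum_nN(P_n)\Big)^2\lesssim\sum_n2^{n/2}N(P_n)^2
\lesssim\sigma^2\Big(\|\Gamma\|_F^2+\sum_n2^{-n/2}T_n\Big).
$$

An eigenvalue $x$ in block $n$ satisfies $2^{-n/2}x\le\sqrt2\,\psi(x)$, so the last sum is at most $\sqrt2\operatorname{tr}\psi(M)$. The inequality $N(\mathrm{Id})\le N(P_*)+\sum_nN(P_n)$ completes the proof. $\blacksquare$

### B.3 Proof of the Theorem

Project $w$ onto the span of the $v_{ik}$, and discard the indices with $b_i=0$. Replacing $\varphi(t)$ by $\varphi(\beta t)/\beta$ preserves the Lipschitz constant, so we may rescale to $\Lambda=1$ and $\sum_ib_i^2=1$.

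Let $h_i(w)=\max_k\varphi_{ik}(\langle w,v_{ik}\rangle)$. From now on, $w=w(\epsilon)$ denotes a maximizer of $\sum_i\epsilon_ih_i$ on the unit ball. Let $\kappa_i$ be the smallest index attaining $h_i(w)$, and set $\xi_i=v_{i\kappa_i}$ and $Z_i=h_i(w)$. We must prove that $\mathbb E\langle\epsilon,Z\rangle\lesssim\sqrt{\log p}$.

**Step 1: Revealing the maximizer.** Put $\sigma_l=2^{-l}$. Let $\mathcal G_0$ be the trivial $\sigma$-field and let $Y_0=\mathbb Ew$. For $l\ge1$, define

$$
M_l=\sigma_l^{-2}\sum_i\mathbb E[\xi_i\xi_i^\top\mid\mathcal G_{l-1}].
$$

On each atom of $\mathcal G_{l-1}$, apply Lemma B.1 to the conditional law of $w$, with $A=\sigma_l^{-2}g(M_l)$. Draw $Y_l$ from the resulting conditional distribution given $w$, using fresh randomness. Let $\mathcal G_l$ be generated by $Y_1,\dots,Y_l$.

Then $\epsilon\to w\to(Y_1,\dots,Y_l)$ is a Markov chain, $Y_l=\mathbb E[w\mid\mathcal G_l]$, and

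$$
(w-Y_l)/\sigma_l\ \text{ is }g(M_l)^{-1}\text{-sub-Gaussian given }\mathcal G_l.\tag{4}
$$

Since $M_l$ is $\mathcal G_{l-1}$-measurable, (4) also holds given $\mathcal G_{l-1}$. Since the dimension is finite, (4) implies that $Y_l\to w$ in $L^2$.

Write $\Delta_l=Y_l-Y_{l-1}$ and $D_l=\mathbb E[\Delta_l\Delta_l^\top\mid\mathcal G_{l-1}]$. By (4) at level $l-1$, or by $\|w\|\le1$ when $l=1$,

$$
D_l\preceq\operatorname{Cov}(w\mid\mathcal G_{l-1})\preceq\sigma_{l-1}^2\,\mathrm{Id}.\tag{5}
$$

**Step 2: Three square-summable sequences.** For $l\ge1$, define nonnegative numbers $a_l,e_l,t_l$ by

$$
a_l^2=\mathbb E\|\Delta_l\|^2,\qquad
e_l^2=\sum_ib_i^2\,I(\kappa_i;Y_l\mid\mathcal G_{l-1}),\qquad
t_l^2=\sigma_l^2\,\mathbb E\operatorname{tr}\psi(M_l).
$$

We claim that

$$
\sum_la_l^2\le1,\qquad\sum_le_l^2\le\log p,\qquad\sum_lt_l^2\lesssim1.\tag{6}
$$

The first bound follows from the orthogonality of martingale increments. The second follows from the chain rule, since $\kappa_i$ has entropy at most $\log p$.

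For the third, let $F(x)=x/(1+s)$, where $s=x^{1/8}$. The derivative $F'(x)=(1+7s/8)/(1+s)^2$ is decreasing, so $F$ is concave. Hence $\operatorname{tr}F$ is concave on positive semidefinite matrices. Moreover,

$$
F(x)-\tfrac14F(4x)=\frac{(4^{1/8}-1)\,xs}{(1+s)(1+4^{1/8}s)}\gtrsim\min\{x^{9/8},x^{7/8}\}\ge\psi(x).
$$

Put $\Theta_l=\sigma_l^2\,\mathbb E\operatorname{tr}F(M_l)\ge0$. Since $\mathbb E[M_{l+1}\mid\mathcal G_{l-1}]=4M_l$, Jensen's inequality gives

$$
\Theta_l-\Theta_{l+1}\ge\sigma_l^2\,\mathbb E\operatorname{tr}\big[F(M_l)-\tfrac14F(4M_l)\big]\gtrsim t_l^2.
$$

These differences telescope, and $\Theta_1\le\sum_i\mathbb E\|\xi_i\|^2\le1$. This proves (6).

**Step 3: The error remaining at each scale.** Let $d_l^2=\mathbb E\|Z-\mathbb E[Z\mid\mathcal G_l]\|^2$. We show that

$$
\sum_{l\ge0}d_l^2/\sigma_l^2\lesssim\log p.\tag{7}
$$

Since $|Z_i-h_i(0)|\le b_i$, we have $d_0\le1$. Fix $l\ge1$ and set

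$$
C_l=\mathbb E[(w-Y_l)(w-Y_l)^\top\mid\mathcal G_{l-1}]=\sum_{j>l}\mathbb E[D_j\mid\mathcal G_{l-1}],
\qquad
\gamma_l=\sigma_l^{-1}\big(\mathbb E\|C_l\|_F^2\big)^{1/2}.
$$

By (5), $\mathbb E\|D_j\|_F^2\le\sigma_{j-1}^2a_j^2$. The triangle and Jensen inequalities give $\gamma_l\le\sum_{j>l}2^{l+1-j}a_j$. Young's convolution inequality then gives $\sum_l\gamma_l^2\le4$.

Let $w'$ be a conditionally independent copy of $w$ given $\mathcal G_l$. Let $V$ be either $w'-Y_l$ or $\Delta_{l+1}=\mathbb E[w-Y_l\mid\mathcal G_{l+1}]$. Both choices have the following properties.

- Given $\mathcal G_{l-1}$, the vector $V/\sigma_l$ is $g(M_l)^{-1}$-sub-Gaussian, and $\mathbb E[VV^\top\mid\mathcal G_{l-1}]\preceq C_l$. For the first choice, this holds because $V$ has the same conditional law as $w-Y_l$. For the second, it follows from Jensen's inequality.
- We have $I(\xi_i;V\mid\mathcal G_{l-1})\le I(\kappa_i;Y_l,Y_{l+1}\mid\mathcal G_{l-1})$. For the first choice, $V$ is independent of $\kappa_i$ given $\mathcal G_l$. For the second, $V$ is a function of $(Y_l,Y_{l+1})$.

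Apply Lemma B.2 on each atom of $\mathcal G_{l-1}$, with $\sigma=\sigma_l$ and $U=V/\sigma_l$, and average over the atoms. The Frobenius norm is monotone on positive semidefinite matrices, so

$$
\sum_i\mathbb E\langle V,\xi_i\rangle^2\lesssim\sigma_l^2s_l^2,
\qquad
s_l:=\big(e_l^2+e_{l+1}^2+\gamma_l^2+t_l^2\big)^{1/2}.\tag{8}
$$

By (6) and $p\ge2$, we have $\sum_ls_l^2\lesssim\log p$.

We now use that $h_i$ is a maximum. Evaluating the same piece $\kappa_i$ at $w'$ gives

$$
h_i(w)-h_i(w')\le\varphi_{i\kappa_i}(\langle w,\xi_i\rangle)-\varphi_{i\kappa_i}(\langle w',\xi_i\rangle)\le|\langle w-w',\xi_i\rangle|.
$$

Since $w$ and $w'$ are conditionally i.i.d.,

$$
d_l^2=\sum_i\mathbb E\big(h_i(w)-h_i(w')\big)_+^2\le\sum_i\mathbb E\langle w-w',\xi_i\rangle^2.
$$

Substitute $w-w'=\sum_{j\ge l}\Delta_{j+1}-(w'-Y_l)$. The triangle inequality and (8), applied at level $j$ to $\Delta_{j+1}$, give $d_l/\sigma_l\lesssim\sum_{j\ge l}2^{l-j}s_j$. Young's inequality proves (7).

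**Step 4: The information revealed about the signs.** By Lemma B.1, the bound $g\le1+\psi$, and (5),

$$
2\sigma_l^2\,I(w;Y_l\mid\mathcal G_{l-1})\le\mathbb E\operatorname{tr}\big(g(M_l)D_l\big)\le a_l^2+4t_l^2.
$$

Let $\eta_l=\mathbb E[\epsilon\mid\mathcal G_l]$. The sign vector is $\mathrm{Id}$-sub-Gaussian. Applying the Donsker–Varadhan inequality to $\langle\eta_l,\cdot\rangle$ on each atom of $\mathcal G_l$, and then data processing, gives

$$
\mathbb E\|\eta_l\|^2\le2I(\epsilon;Y_1,\dots,Y_l)\le2I(w;Y_1,\dots,Y_l).
$$

Put $u_l=\sigma_l(\mathbb E\|\eta_l\|^2)^{1/2}$. The chain rule gives $u_l^2\le\sum_{j=1}^l4^{j-l}(a_j^2+4t_j^2)$. Hence $\sum_lu_l^2\lesssim1$ by (6).

**Step 5: Summing over scales.** By (7), $\mathbb E[Z\mid\mathcal G_l]\to Z$ in $L^2$. Since $\mathbb E\epsilon=0$,

$$
\begin{aligned}
\mathbb E\langle\epsilon,Z\rangle
&=\sum_{l\ge1}\mathbb E\big\langle\eta_l,\ \mathbb E[Z\mid\mathcal G_l]-\mathbb E[Z\mid\mathcal G_{l-1}]\big\rangle
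\le\sum_{l\ge1}\frac{u_l}{\sigma_l}\,d_{l-1}\\
&\le2\Big(\sum_{l\ge1}u_l^2\Big)^{1/2}\Big(\sum_{l\ge0}\frac{d_l^2}{\sigma_l^2}\Big)^{1/2}
\lesssim\sqrt{\log p}.\qquad\blacksquare
\end{aligned}
$$

## Appendix C. Margin Bounds: Proofs of Proposition 4.1, Theorem 4.2 and Corollary 5.1

**Proof of Proposition 4.1.** Maurer (2016) shows that, for functions $h_i\colon\mathbb R^p\to\mathbb R$ that are $L$-Lipschitz in the Euclidean norm and maps $u_i\colon\mathcal F\to\mathbb R^p$,

$$
\mathbb E\sup_f\sum_i\epsilon_ih_i(u_i(f))\le\sqrt2\,L\;\mathbb E\sup_f\sum_{i,k}\epsilon_{ik}u_{ik}(f).
$$

Take $u_i(f)=f(x_i,\cdot)/\rho_{k_i}$ and $h_i(u)=\max_kc(x_i,k_i,k)\Phi_1(u_{k_i}-u_k)$. Each $h_i$ is a maximum of $\sqrt2$-Lipschitz functions, so the right-hand side equals $2m\,\widehat{\mathfrak R}_{S,\boldsymbol\rho}(\mathcal F)$. Now apply (1) and use $\mathsf L\le\mathsf L_{\boldsymbol\rho}$. $\blacksquare$

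**Proof of Theorem 4.2.** Let $J=\mathbb E_\epsilon\sup_{f\in\mathcal F_\Lambda}\sum_i\epsilon_i\mathsf L_{\boldsymbol\rho}(f,x_i,k_i)$. Apply Theorem 3.1 with

$$
\varphi_{ik}=c(x_i,k_i,k)\,\Phi_1,\qquad
v_{ik}=\frac{\Psi(x_i,k_i)-\Psi(x_i,k)}{\rho_{k_i}},\qquad
b_i=\frac{2X_{k_i}}{\rho_{k_i}}.
$$

This gives $J\le2K\Lambda\bar r_S\sqrt{m\log p}$. The previous proof and Jensen's inequality also give

$$
J\le2\Lambda\,\mathbb E\Big\|\sum_{i,k}\epsilon_{ik}\frac{\Psi(x_i,k)}{\rho_{k_i}}\Big\|\le2\Lambda\bar r_S\sqrt{mp}.
$$

Insert the smaller of the two bounds in (1). $\blacksquare$

**Proof of Corollary 5.1.** Choosing $k=\mathsf f(x)$ in the first maximum shows that $\mathsf L_{\rm def}\le\mathsf L_{{\rm def},\rho}$. Since $c_k\le1$, we also have $\mathsf L_{{\rm def},\rho}\le1$. By symmetry of the signs, the Rademacher complexity of the difference of the two maxima is at most the sum of their complexities. Bound each by Theorem 3.1 with $v_{ik}=\Psi(x_i,k)/\rho(x_i,y_i)$, and apply (1). $\blacksquare$

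## Appendix D. Lower Bounds: Proofs of Proposition 3.2 and Theorem 4.3

Both proofs use Khintchine's inequality in the form $\mathbb E|\epsilon_1+\dots+\epsilon_n|\ge\sqrt{n/2}$.

**Proof of Proposition 3.2.** For each $k\in[p]$, partition $[m]$ into $16^k$ equal blocks. Assign orthonormal vectors to all the pairs consisting of a level $k$ and one of its blocks. Let $v_{ik}$ be the vector of the level-$k$ block containing $i$.

Consider the vectors $w$ whose level-$k$ coordinates are $\pm4^{-k}/\sqrt p$. They have norm one, and their score vectors lie in $T=\prod_k\{\pm4^{-k}/\sqrt p\}$.

Define $h(u)=\frac34\sum_ku_k$ on $T$. If $u,u'\in T$ first differ in coordinate $k$, then $|h(u)-h(u')|\le2\cdot4^{-k}/\sqrt p=\|u-u'\|_\infty$. By McShane's extension theorem, $h$ extends to a $1$-Lipschitz function on $(\mathbb R^p,\|\cdot\|_\infty)$. Choosing the sign on each block optimally gives an expected supremum of at least

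$$
\frac34\sum_{k=1}^p\frac{4^{-k}}{\sqrt p}\,16^k\sqrt{\frac{m}{2\cdot16^k}}=\frac34\sqrt{\frac{pm}2}\ge\frac12\sqrt{pm}.\qquad\blacksquare
$$

**Proof of Theorem 4.3.** Put $r_j=X_j/\rho_j$ and $s=\lceil\log_2p\rceil$.

*Allocating the norm.* For $l\ge0$, let $\tau_l=2^{l-1}\bar r$. Level $l$ consists of the classes with $\tau_l\le r_j<2\tau_l$, and $\Pi_l$ denotes their total probability. The classes with $r_j<\bar r/2$ contribute at most $\bar r^2/4$ to $\bar r^2$. Hence

$$
\tfrac3{16}\bar r^2\le\sum_l\Pi_l\tau_l^2\le\bar r^2.
$$

Give level $l$ a total of $d_l=\lfloor\Lambda^2\Pi_l\tau_l^4/(5\bar r^2)\rfloor$ *cells*, and call it active if $d_l\ge1$. An inactive level has $\Pi_l\tau_l^2<20\cdot4^{-l}/\Lambda^2$. These terms sum to at most $80/(3\Lambda^2)\le\bar r^2/16$, so

$$
\sum_{l\text{ active}}\Pi_l\tau_l^2\ge\bar r^2/8.\tag{9}
$$

*The distribution.* Take orthonormal vectors $e_{z,\kappa}$, indexed by the cells $z$ and by $\kappa\in\{0,\dots,p-1\}$. Draw the class $j$ from $\pi$.

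If $j$ belongs to an active level $l$, draw a uniform cell $z$ of that level and an independent uniform $\beta\in\{\pm1\}^{p-1}$, and let $x=(j,z,\beta)$. List the classes other than $j$ as $j_1,\dots,j_{p-1}$, and set

$$
\Psi(x,j)=\rho_j\tau_l\,e_{z,0},\qquad\Psi(x,j_\kappa)=\rho_j\tau_l\,\beta_\kappa\,e_{z,\kappa}.
$$

For any other class $j$, let $x=j$. Set $\Psi(x,j)=-X_je_{z_0,0}$ for one fixed cell $z_0$, and $\Psi(x,k)=0$ for $k\ne j$. In both cases the features have norm at most $X_j$.

*The hypotheses.* For each cell $z$, of level $l(z)$, choose $\kappa_z\in[p-1]$ and $\theta_z\in\{\pm1\}$. Let

$$
w=\sum_z\tau_{l(z)}^{-1}\big(e_{z,0}+2\theta_ze_{z,\kappa_z}\big).
$$

Then $\|w\|^2=\sum_l5d_l/\tau_l^2\le\Lambda^2$.

At a point of class $j$ in cell $z$, the correct class has score $\rho_j$, one competitor has score $2\rho_j\theta_z\beta_{\kappa_z}$, and the others have score zero. Both $\mathsf L$ and $\mathsf L_{\boldsymbol\rho}$ therefore equal $(1+\theta_z\beta_{\kappa_z})/2$. At points outside the cells, both losses equal one.

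The part of $\mathcal E_{\mathsf L}-\widehat{\mathcal E}_{S,\boldsymbol\rho}$ that does not involve $\beta$ is the same for all these hypotheses and has mean zero. Optimizing $(\kappa_z,\theta_z)$ in each cell gives

$$
\mathbb E\sup_f\big[\mathcal E_{\mathsf L}(f)-\widehat{\mathcal E}_{S,\boldsymbol\rho}(f)\big]\ge\frac1{2m}\sum_z\mathbb E\max_{\kappa\in[p-1]}\Big|\sum_{i\text{ in cell }z}\beta_{i\kappa}\Big|.\tag{10}
$$

*One cell.* Condition on the cell containing $N\ge s$ points, and split them into $s$ blocks of size at least $N/(2s)$. For each $\kappa$, write each block sum as its absolute value times an independent uniform sign, using a fresh sign when the sum is zero.

For a given $\kappa$, the $s$ signs agree with probability $2^{1-s}\ge1/(p-1)$. So they agree for some $\kappa$ with probability at least $1-1/e$. The signs are independent of the absolute values. Selecting the first such $\kappa$ shows that the expected maximum in (10) is at least

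$$
(1-1/e)\,s\sqrt{N/(4s)}\ge\sqrt{Ns}/4.
$$

*All cells.* For a cell of level $l$, the count $N$ is binomial with mean

$$
n_l=\frac{m\Pi_l}{d_l}\ge\frac{5m\bar r^2}{\Lambda^2r_{\max}^4}\ge5s.
$$

The Paley–Zygmund inequality gives $\mathbb P(N\ge n_l/2)\ge1/8$. On active levels, $d_l\ge\Lambda^2\Pi_l\tau_l^4/(10\bar r^2)$. Thus the right-hand side of (10) is at least an absolute constant times

$$
\frac1m\sum_{l\text{ active}}d_l\sqrt{sn_l}
=\sqrt{\frac sm}\sum_{l\text{ active}}\sqrt{d_l\Pi_l}
\ge\sqrt{\frac s{10m}}\;\frac\Lambda{\bar r}\sum_{l\text{ active}}\Pi_l\tau_l^2.
$$

The result follows from (9) and $s\ge\log p$. $\blacksquare$

## Appendix E. Consistency Bound: Proof of Theorem 5.2

Fix $x$. Let $q_k=\mathbb E[\bar c_k(x,y)\mid x]$, $u=f(x,\cdot)$ and $\lambda(x)=\sum_kq_k/\rho_k$. The conditional surrogate risk is

$$
Q(u)=\sum_kq_k\rho_k\log\sum_{k'}e^{u_{k'}/\rho_k}-\sum_kq_ku_k.
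$$

Let $a$ maximize $q_k$ and let $b=\mathsf f(x)$. The conditional deferral regret is $D(x)=q_a-q_b$. We claim that

$$
D(x)^2\le2\lambda(x)\,\big(Q(u)-\inf Q\big).\tag{11}
$$

We may assume that $D(x)>0$, so that $a\ne b$ and $\lambda(x)>0$. Put $\phi(t)=Q(u+t(e_a-e_b))$. Let $\theta^k(t)$ be the softmax distribution of $(u+t(e_a-e_b))/\rho_k$. Since $u_a\le u_b$,

$$
\phi'(0)=\sum_kq_k\big(\theta^k_a(0)-\theta^k_b(0)\big)-D(x)\le-D(x).
$$

For all $t$,

$$
\phi''(t)=\sum_k\frac{q_k}{\rho_k}\operatorname{Var}_{k'\sim\theta^k(t)}\big(1_{k'=a}-1_{k'=b}\big)\le\lambda(x).
$$

Taking $t=D(x)/\lambda(x)$ therefore decreases $Q$ by at least $D(x)^2/(2\lambda(x))$, which proves (11). Taking square roots in (11), integrating over $x$, and applying the Cauchy–Schwarz inequality completes the proof. $\blacksquare$
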